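\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Agreement of the Squared and the Logistic Loss\\ in Binary Class Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when least squares and logistic regression return the same class probability estimate, whatever the data. We first allow each method its own penalty, with no convexity or continuity assumption. We show that agreement of these two losses forces agreement of all symmetric proper scoring rules. The common estimator is then a stack of classifiers with a reject option, and its penalties obey a coarea formula. We then classify all hypothesis classes on which the two losses agree. They form a family, described by three combinatorial conditions, that contains isotonic regression, every set of hard classifiers with a shared confidence, and non-convex hybrids of the two. Finally we determine the convex models and the seminorm penalties for which the choice between the two losses is immaterial.
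\end{abstract}

\section{Introduction}

A binary classifier is often expected to report a probability along with its label. The usual way to obtain one is to minimize an empirical loss, possibly with a penalty, and to pass the minimizer through an inverse link function. The two most common losses for this purpose are the squared and the logistic loss, and a user has to pick one.

\citet{meyloog} describe two sides of this choice. Their Theorem 1 says that the true risk minimizer of any natural class probability loss recovers the class probabilities, provided that the hypothesis class contains them. Under misspecification each loss instead leads to the best approximation in its own Bregman divergence. The first statement makes the loss immaterial by a condition on the \emph{distribution}, which the user does not control. In this paper we ask for a condition on the \emph{method}: for which hypothesis classes and penalties do the squared and the logistic loss give the same estimate on all data?

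Two examples show that the answer has to cover quite different objects. One is isotonic regression, whose solution is optimal for every proper scoring rule. The other is an arbitrary set of hard classifiers, each of which assigns probability $0.9$ to its predicted label. There both losses select a classifier with the fewest mistakes. This class has no order structure and is not convex, and an asymmetric proper scoring rule can select another member of it.

Our contributions are the following. In Section \ref{sec:reg} we characterize the estimators that minimize both a penalized squared loss and a penalized logistic loss (Theorem \ref{thm:reg}). Such an estimator is optimal for every symmetric proper scoring rule, with a penalty given by an explicit integral. In Section \ref{sec:classes} we use this to classify the hypothesis classes on which the two losses agree (Theorem \ref{thm:classes}). Nothing is assumed about the class. In Section \ref{sec:convex} we specialize to convex classes and convex penalties. For instance, a seminorm penalty can be carried from least squares to logistic regression exactly when it is linear once the signs of the predictions and the order of their absolute values are fixed. Section \ref{sec:discussion} discusses the scope of the results. We begin with related work and notation.

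\section{Related Work}

That isotonic regression minimizes all Bregman losses at once is classical \citep[Theorem 1.10]{barlow}. \citet{brummer} prove it for binary proper scoring rules. \citet{jordan} extend it to other functionals and observe that it fails for unimodal regression, while \citet{patton} documents how misspecified parametric fits depend on the loss. These works examine given classes. We start from the agreement of two losses and derive the class.

For penalties, \citet{dumbgen} show that total variation regularization gives the same fitted means for least squares and for exponential family likelihoods. More generally, separable convex problems with a submodular penalty can be solved one level set at a time \citep{chambolle,bach}. Our sufficiency proofs use this level set method, as do \citet{jordan}. The sufficiency parts of Section \ref{sec:convex} are instances of it, in the signed form that goes back to \citet{qi}, and we do not claim them as new. The non-convex classes of Section \ref{sec:classes} need a different exchange argument.

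The closest converse we know of is due to \citet{schoot}. He characterizes, through submodular and bisubmodular polyhedra, the feasible sets on which a whole family of Schur-convex objectives has a common minimizer. Our hypothesis involves only two objectives, each with an arbitrary penalty, and optimality for a whole family is part of the conclusion.

\citet{gribonval} characterize the maps that are penalized minimizers for \emph{one} given Bregman-type loss, and use the symmetry of a Jacobian to rule out certain maps. Our Lemma \ref{lem:cyclic} is a statement of this kind and is essentially due to \citet{rockafellar} and \citet{rochet}. We study what this condition implies when it holds for two losses at once and the estimator may be discontinuous.

\section{Preliminaries}

Let $S$ be a finite set of inputs and $\mathcal{Y}=\{-1,1\}$. For a larger feature space our results apply to each of its finite subsets. We encode a class probability estimate $\hat\eta$ by the vector
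$$u=2\hat\eta-1\in(-1,1)^S,$$
so that $\sign u_i$ is the label predicted at $i\in S$ and $|u_i|$ is the confidence. A logistic score $f_i$ corresponds to $u_i=\tanh(f_i/2)$.

A \emph{weighted sample} is a vector $d\in\cD:=(0,\infty)^{S\times\mathcal{Y}}\subset\R^N$, where $N=2|S|$. Its entries can be counts or probabilities, so we treat empirical and true risks together. We also describe $d$ by the weights and mean labels
$$p_i=d(i,1)+d(i,-1),\qquad z_i=\frac{d(i,1)-d(i,-1)}{p_i}.$$
Every pair $p\in(0,\infty)^S$, $z\in(-1,1)^S$ occurs.

\subsection{Symmetric Proper Scoring Rules}

We describe proper scoring rules by their weight functions \citep{schervish,buja,reid} and drop additive constants. A \emph{symmetric loss} is a function
$$l_w(y,u)=\int_0^u (t-y)\,w(t)\,dt,$$
where $w$ is even, continuous and positive on $(-1,1)$. Table \ref{tab:losses} lists the main examples. On $(-1,1)$ the squared hinge loss coincides with the squared loss. We write $\bl_w(u)\in\R^N$ for the vector with entries $l_w(y,u_i)$, so that the risk is
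$$L_w(d,u)=\langle d,\bl_w(u)\rangle.$$
Its unique unconstrained minimizer is $u=z$.

\begin{table}[ht]
\centering
\caption{Symmetric losses and their weight functions.}
\label{tab:losses}
\begin{tabular}{lll}
\toprule
Loss & $l_w(y,u)$ & $w(t)$\\
\midrule
Squared (Sq) & $u^2/2-yu$ & $1$\\
Logistic (Log) & $-\ln(1+yu)$ & $(1-t^2)^{-1}$\\
Exponential & $\sqrt{(1-yu)/(1+yu)}-1$ & $(1-t^2)^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Patterns and Levels}\label{sec:patterns}

A \emph{pattern} is a vector $A\in\{-1,0,1\}^S$. It is a classifier that abstains outside its support $\supp A$. A \emph{literal} is one of the functions $u\mapsto\pm u_i$, and we identify $A$ with the set of literals $\{A_iu_i : i\in\supp A\}$. Thus $B\subset A$ means that $A$ agrees with $B$ on $\supp B$, the pattern $A\cap B$ keeps the entries on which $A$ and $B$ agree, and $\emptyset$ is the zero vector.

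For $t\in(0,1)$ the \emph{level} $[u]_t$ is the pattern with entries $\sign(u_i)\mathbf{1}\{|u_i|>t\}$. Define
$$R_t(d,A)=\sum_{i,y}d(i,y)\,(t|A_i|-yA_i)=\sum_i p_i\,(t|A_i|-z_iA_i).$$
Up to an increasing affine change this is the $0$-$1$ risk with cost $(1-t)/2$ for abstaining. We omit $d$ when it is fixed. If $|z_i|\ne t$, the $i$-th summand is uniquely minimized by $A_i=[z_i]_t$. Since $w$ is even, we have
\begin{equation}\label{eq:layer}
L_w(d,u)=\int_0^1 R_t(d,[u]_t)\,w(t)\,dt .
\end{equation}

Levels can be reassembled. Suppose that patterns $A_t$ are given for all but finitely many $t$, that $A_t\subset A_s$ for $s<t$, and that $A_t=\emptyset$ for $t>\rho$, where $\rho<1$. Then their \emph{stack} $u=\int_0^1A_t\,dt$ lies in $[-\rho,\rho]^S$ and satisfies $[u]_t=A_t$ for all but finitely many $t$.

\subsection{Regularized Estimators}

Let $\mathcal{V}$ be any set of predictions and let $\bl:\mathcal{V}\to\R^N$ be any loss vector. A map $\hat v:\cD\to\mathcal{V}$ is a \emph{regularized minimizer} for this loss if there is a penalty $\Omega:\mathcal{V}\to(-\infty,\infty]$, not identically $\infty$, with
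$$\hat v(d)\in\arg\min_{v\in\mathcal{V}}\ \langle d,\bl(v)\rangle+\Omega(v)\qquad\text{for all }d\in\cD .$$
Rescaling $d$ amounts to changing the regularization parameter. A hypothesis class is the special case of a penalty with values in $\{0,\infty\}$. The following known lemma removes the penalty from the definition.

\begin{lemma}\label{lem:cyclic}
Let $G=\bl\circ\hat v$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\hat v$ is a regularized minimizer.
\item[(ii)] There is a concave $V:\cD\to\R$ that has $G(d)$ as a supergradient at every $d$.
\item[(iii)] For every finite cycle $d_1,\dots,d_k,d_{k+1}=d_1$ in $\cD$,
\begin{equation}\label{eq:cyclic}
\sum_{j=1}^k\langle d_{j+1}-d_j,G(d_j)\rangle\ge0 .
\end{equation}
\end{enumerate}
In (ii) one can take the value function $V(d)=\min_v\,\langle d,\bl(v)\rangle+\Omega(v)$ of any penalty as in (i).
\end{lemma}
\begin{proof}
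The value function is finite and concave, and $V(d')\le V(d)+\langle d'-d,G(d)\rangle$. Conversely, given $V$ as in (ii), put $\Omega(v)=\sup_{d'}\{V(d')-\langle d',\bl(v)\rangle\}$. Then $\langle d,\bl(v)\rangle+\Omega(v)\ge V(d)$, with equality at $v=\hat v(d)$. The equivalence of (ii) and (iii) is Theorem 24.8 of \citet{rockafellar}, applied to $-G$.
\end{proof}

\section{Behavior of Regularized Estimators}\label{sec:reg}

By Lemma \ref{lem:cyclic}, an estimator shared by two losses gives rise to two gradient fields. We will compare their derivatives. As the estimator may jump, these derivatives are measures, and we need two standard facts about them.

First, the gradient of a finite concave function on an open convex set has locally bounded variation. Its distributional derivative is a measure with values in the symmetric negative semidefinite matrices \citep[Section 6.3]{evans}.

Second, let $u$ be a vector-valued function of bounded variation on a bounded open subset of $\R^N$, and let $\phi$ be Lipschitz and $C^1$. Then $\phi\circ u$ has bounded variation and
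\begin{equation}\label{eq:chain}
D(\phi\circ u)=\nabla\phi(\tilde u)\,\tilde Du+\big(\phi(u^+)-\phi(u^-)\big)\nu^{\top}\,\mathcal{H}^{N-1}|_{J}
\end{equation}
\citep[Theorem 3.96]{ambrosio}. Here $J$ is the jump set of $u$, with unit normal $\nu$ and one-sided limits $u^+\neq u^-$, and $\mathcal{H}^{N-1}$ is the Hausdorff measure. The measure $\tilde Du$ is the diffuse part of $Du$, which gives no mass to $J$, and $\tilde u$ is the approximate limit of $u$.

\begin{lemma}\label{lem:twoall}
If $\hat u:\cD\to(-1,1)^S$ is a regularized minimizer for the squared loss and for the logistic loss, then it is one for every symmetric loss. Moreover, $\|\hat u\|_\infty$ is bounded away from $1$ on compact subsets of $\cD$.
\end{lemma}
\begin{proof}
Put $G_w=\bl_w\circ\hat u$. By Lemma \ref{lem:cyclic}, $G_{\Sq}$ and $G_{\Log}$ are supergradient fields of finite concave functions. They are therefore locally bounded and equal to the gradients almost everywhere. The entries of $G_{\Log}$ are $-\ln(1\pm\hat u_i)$, which gives the second claim. Since $2\hat u_i=l_{\Sq}(-1,\hat u_i)-l_{\Sq}(1,\hat u_i)$, the map $\hat u$ has locally bounded variation. We may thus apply \eqref{eq:chain} locally with $\phi=\bl_w$, modified outside a compact subcube.

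The two parts in \eqref{eq:chain} are mutually singular. For the squared and the logistic loss each part is therefore symmetric and negative semidefinite. We show that the same holds for every $w$.

\emph{The diffuse part.} Let $H$ be the density of the diffuse part of $DG_{\Sq}$ with respect to $|\tilde D\hat u|$. Let $W_w$ be the diagonal matrix with entry $w(\tilde u_i)$ in position $(i,y)$. Because $\partial_ul_w=w\,\partial_ul_{\Sq}$, the corresponding density for $G_w$ is $W_wH$. Almost everywhere both $H$ and $W_{\Log}H$ are symmetric, so
$$\big(w_{\Log}(\tilde u_i)-w_{\Log}(\tilde u_j)\big)\,H_{(i,y),(j,y')}=0 .$$
The weight $w_{\Log}(t)$ is strictly increasing in $|t|$. Hence $H$ is block diagonal when the inputs are grouped by the value of $|\tilde u_i|$. On each block $W_w$ is a positive multiple of the identity, so $W_wH$ is symmetric and negative semidefinite.

\emph{The jump part.} Put $a_w=\bl_w(u^+)-\bl_w(u^-)$, which is not zero. At almost every point of $J$ the matrices $a_{\Sq}\nu^\top$ and $a_{\Log}\nu^\top$ are symmetric and negative semidefinite. So both vectors are negative multiples of $\nu$, and $a_{\Log}=\kappa a_{\Sq}$ for some $\kappa>0$. Take $i$ with $u_i^+\neq u_i^-$ and write the interval between these two values as $[m-h,m+h]$. Then
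$$\int_{m-h}^{m+h}(t-y)\big(w_{\Log}(t)-\kappa\big)\,dt=0\qquad\text{for }y=\pm1,$$
so $w_{\Log}-\kappa$ is orthogonal to all affine functions on this interval. Testing with $t-m$ gives
$$\int_0^h s\,\big(w_{\Log}(m+s)-w_{\Log}(m-s)\big)\,ds=0 .$$
The integrand has the sign of $m$, and so $m=0$. Testing with $1$ then gives $\kappa=\frac1h\int_0^hw_{\Log}$. This is strictly increasing in $h$, so $h$ is the same for all coordinates that jump. It follows that $a_w=\big(\frac1h\int_0^hw\big)a_{\Sq}$, and $a_w\nu^\top$ is symmetric and negative semidefinite.

\emph{The cycle inequality.} Mollifying $G_w$ at scale $\epsilon$ gives a smooth field on $(\epsilon,\infty)^N$ with a symmetric negative semidefinite Jacobian. Such a field is the gradient of a concave function and satisfies \eqref{eq:cyclic}. Letting $\epsilon\to0$, we obtain \eqref{eq:cyclic} for $G_w$ on all cycles of Lebesgue points of $G_w$.

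Now let $d\in\cD$ be arbitrary and $u=\hat u(d)$. Let $e$ be the weighted sample with $p_i=1$ and $z=u$, so that
$$\langle e,\bl_{\Sq}(v)-\bl_{\Sq}(u)\rangle=\tfrac12\|v-u\|_2^2 .$$
Lebesgue points are dense, so we can choose Lebesgue points $d^n=d+e^n/n$ with $e^n\to e$. Inequality \eqref{eq:cyclic} for the squared loss and the cycle $d,d^n$ gives
$$\langle e^n,\bl_{\Sq}(\hat u(d^n))-\bl_{\Sq}(u)\rangle\le0 .$$
As $\bl_{\Sq}$ is bounded, the last two displays imply $\hat u(d^n)\to u$, and hence $G_w(d^n)\to G_w(d)$. So \eqref{eq:cyclic} holds for $G_w$ on all cycles, and Lemma \ref{lem:cyclic} applies.
\end{proof}

The proof has a simple reading. Where the estimator moves continuously, data at one input can influence the prediction at another only while the two have the same confidence. Where it jumps, it changes labels at a single confidence value and leaves all confidences as they are. In both cases different confidence values do not interact. The next theorem makes this exact.

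\begin{theorem}\label{thm:reg}
For a map $\hat u:\cD\to(-1,1)^S$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\hat u$ is a regularized minimizer for the squared loss and for the logistic loss.
\item[(b)] $\hat u$ is a regularized minimizer for every symmetric loss.
\item[(c)] For every $t\in(0,1)$ there is a penalty $F_t$ on patterns such that $[\hat u(d)]_t$ minimizes $R_t(d,\cdot)+F_t$ for all $d\in\cD$.
\end{enumerate}
In this case the $F_t$ can be chosen such that the following holds. If $\Omega$ is any penalty that produces $\hat u$ for a symmetric loss $l_w$, then there is a constant $c$ with
\begin{equation}\label{eq:coarea}
\Omega(u)=c+\int_0^1F_t([u]_t)\,w(t)\,dt\qquad\text{for all }u\in\hat u(\cD).
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:twoall} shows that (a) and (b) are equivalent. Fix a cycle and put
$$\varphi(t)=\sum_{j=1}^k\Big(R_t(d_{j+1},[\hat u(d_j)]_t)-R_t(d_j,[\hat u(d_j)]_t)\Big).$$
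This function is bounded and right-continuous, and it vanishes near $1$. By Lemma \ref{lem:cyclic} and \eqref{eq:layer}, (b) says that $\int_0^1\varphi w\ge0$ for all cycles and all weights $w$. In the same way (c) says that $\varphi\ge0$ on $(0,1)$ for all cycles. These two statements are equivalent.

For the last claim fix $d_0\in\cD$ and add a constant to each $F_t$ so that its value function $V_t$ vanishes at $d_0$. Let $V$ be the value function of $\Omega$ and put $d_\theta=d_0+\theta(d-d_0)$. Integrating supergradients along this segment gives
$$V(d)-V(d_0)=\int_0^1\langle d-d_0,\bl_w(\hat u(d_\theta))\rangle\,d\theta,\qquad V_t(d)=\int_0^1R_t(d-d_0,[\hat u(d_\theta)]_t)\,d\theta,$$
where $R_t$ is extended linearly in its first argument. The second integrand is monotone in $\theta$ and right-continuous in $t$, hence jointly measurable. It is bounded, and by Lemma \ref{lem:twoall} it vanishes for $t$ near $1$, uniformly in $\theta$. Equation \eqref{eq:layer} and Fubini's theorem give $V(d)=V(d_0)+\int_0^1V_t(d)w(t)\,dt$. Subtracting \eqref{eq:layer} at $u=\hat u(d)$ yields \eqref{eq:coarea}.
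\end{proof}

So one sequence of abstaining classifiers, which does not depend on the loss, determines the estimator and all of its penalties. The loss only decides how much weight each level receives.

\section{Analysis of Hypothesis Classes}\label{sec:classes}

We now turn to risk minimization over a non-empty class $K\subset(-1,1)^S$. We say that \emph{the two losses agree on $K$} if for every $d\in\cD$ some member of $K$ minimizes both $L_{\Sq}(d,\cdot)$ and $L_{\Log}(d,\cdot)$ over $K$. Nothing is gained by giving each loss its own class. Every member $v$ of a class is the unique minimizer when $z=v$, so the two classes would have to be equal.

To state the answer we need a small vocabulary. A \emph{left term} is a literal or a constant in $[0,1)$. A \emph{right term} is one of the functions $|u_j|$ or a constant in $[0,1)$. A \emph{comparison} is an inequality $\alpha\le\beta$ between a left term and a right term, and it is \emph{valid} if it holds on all of $K$. A pattern is \emph{realized} if there is a point of $K$ at which all of its literals are positive.

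\begin{definition}\label{def:si}
The class $K$ is \emph{sign-isotonic} if it has the following three properties.
\begin{enumerate}
\item[(S1)] $K$ contains every $u\in(-1,1)^S$ that satisfies all valid comparisons and for which the pattern $\sign u$ is realized.
\item[(S2)] Let $\ell$ be a literal on the coordinate $j$. If $\alpha\le|u_j|$ and $\ell\le\beta$ are valid, and $\alpha$ and $\ell$ are both positive at some point of $K$, then $\alpha\le\beta$ is valid.
\item[(S3)] If $F$ is an inclusion-minimal pattern that is not realized, then $\ell\le|u_j|$ is valid for all $\ell\in F$ and $j\in\supp F$.
\end{enumerate}
\end{definition}

Property (S1) says which constraints may be used: comparisons, and bans on combinations of labels. Property (S2) is a form of transitivity. Property (S3) ties together the confidences at inputs whose labels constrain each other. For example, the order constraint $u_i\le u_j$ consists of a ban on the pattern $\{u_i,-u_j\}$ and the comparisons $u_i\le|u_j|$ and $-u_j\le|u_i|$. These are exactly the comparisons that (S3) asks for. Note that (S1) makes $K$ closed in $(-1,1)^S$, because subsets of realized patterns are realized.

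We will work level by level. Given a pattern $A$ and a level $t$, we call a literal \emph{active} if it belongs to $A$, the term $|u_j|$ active if $A_j\neq0$, and a constant active if it exceeds $t$. A term is thus active in $[u]_t$ exactly if its value at $u$ exceeds $t$. Put
$$\cC_t=\{[v]_t: v\in K\},$$
and let $\cA_t$ be the set of realized patterns in which, at level $t$, every valid comparison with an active left term has an active right term. Clearly $\cC_t\subset\cA_t$. Finally, $B\circ A$ denotes the pattern that equals $B$ on $\supp B$ and $A$ elsewhere. This is the composition of sign vectors from the theory of oriented matroids \citep{bjorner}.

\subsection{Necessary Conditions}

\begin{lemma}\label{lem:exchange}
Assume that the two losses agree on $K$. Then for every $d$ there is a $u\in K$ such that $[u]_t$ minimizes $R_t(d,\cdot)$ over $\cC_t$ for all $t\in(0,1)$. Furthermore, for $0<s<t<1$, $A\in\cC_s$ and $B\in\cC_t$:
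\begin{enumerate}
\item[(i)] $B\circ A\in\cC_s$.
\item[(ii)] There is an $A'\in\cC_t$ with $A\cap B\subset A'\subset A$ and $\supp A'\subset\supp B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose common minimizers $\hat u(d)$ such that $\hat u(\lambda d)=\hat u(d)$ for $\lambda>0$. The range of $\hat u$ is $K$, so the penalty $F_t$ from Theorem \ref{thm:reg} is finite on $\cC_t$. The pattern $[\hat u(d)]_t$ minimizes $\lambda R_t(d,\cdot)+F_t$ for every $\lambda$, and $\lambda\to\infty$ gives the first claim. Below, $u$ stands for $\hat u(d)$.

For any patterns $E\subset E'$ there is a $z$ with $[z]_t=E$, $[z]_s=E'$ and all $|z_i|\notin\{s,t\}$. We give some coordinates the weight $1$ and the others a sufficiently small weight. If a member of $\cC_s$ agrees with $[z]_s$ on the coordinates of weight $1$, then so does $[u]_s$, since each deviation there has a fixed positive cost. The same holds at level $t$.

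For (i) take $E=B$ and $E'=B\circ A$, with weight $1$ outside $\supp B$. Since $[z]_t=B\in\cC_t$, we have $[u]_t=B$, and hence $B\subset[u]_s$. Outside $\supp B$ the pattern $A\in\cC_s$ agrees with $[z]_s$, so $[u]_s$ agrees with $A$ there. Thus $[u]_s=B\circ A$.

For (ii) take $E=A\cap B$ and $E'=A$, with weight $1$ on $\supp(A\cap B)$ and outside $\supp B$. Then $[u]_s=A$, so $A'=[u]_t$ is contained in $A$. On the coordinates of weight $1$ the pattern $B\in\cC_t$ agrees with $[z]_t=A\cap B$. Hence $A'$ does so too, which is the claim.
\end{proof}

\begin{lemma}\label{lem:necessary}
If the two losses agree on $K$, then $K$ is sign-isotonic.
\end{lemma}
\begin{proof}
We write (i) and (ii) for the two parts of Lemma \ref{lem:exchange}. We use repeatedly that a realized pattern is contained in a member of $\cC_s$ for all small $s>0$.

\emph{Property (S2).} Let $\alpha$ and $\ell$ be positive at $v\in K$, and suppose that $\beta(v')<t<\alpha(v')$ for some $v'\in K$. Apply (ii) to $A=\sign v$ and $B=[v']_t$. In the resulting $A'\in\cC_t$ the term $\alpha$ is active and $\beta$ is not. The valid comparison $\alpha\le|u_j|$ gives $A'_j\ne0$, and $A'\subset A$ then gives $\ell\in A'$. This contradicts the validity of $\ell\le\beta$.

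\emph{Property (S3).} Suppose that $|v_j|<t<\ell(v)$ for some $v\in K$, $\ell\in F$ and $j\in\supp F$. Let $\ell'\ne\ell$ be the literal of $F$ on the coordinate $j$. By minimality, for small $s$ there are $A,E\in\cC_s$ with $F\setminus\{\ell'\}\subset A$ and $F\setminus\{\ell\}\subset E$. Applying (ii) to $A$ and $[v]_t$ gives $A'\in\cC_t$ with $\ell\in A'\subset A$ and $A'_j=0$. By (i) we have $A'\circ E\in\cC_s$. This pattern contains $F$, which is a contradiction.

\emph{Property (S1).} It suffices to show $\cA_t=\cC_t$ for all but finitely many $t$. Indeed, a vector $z$ as in (S1) has $[z]_t\in\cA_t$ for all $t$. Use it as the vector of mean labels and take $u\in K$ from Lemma \ref{lem:exchange}. Then $[u]_t=[z]_t$ for all but finitely many $t$, so $z=u\in K$.

There are only finitely many families of patterns. So for all but finitely many $t$ there is a $t'>t$ with $\cC_{t'}=\cC_t$, and then (i) and (ii) also hold with $s=t$. Fix such a $t$ that differs from all numbers $a_j=\inf_{v\in K}|v_j|$. Let $E\in\cA_t$, and consider $\ell\in E$ and $j\notin\supp E$.

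The comparison $\ell\le t$ is not valid, so some $B_\ell\in\cC_t$ contains $\ell$. The comparison $a_j\le|u_j|$ is valid, so $a_j<t$, and some $B^j\in\cC_t$ vanishes at $j$. The comparison $\ell\le|u_j|$ is not valid, so for some $r\neq t$ there is a $C\in\cC_r$ that contains $\ell$ and vanishes at $j$. If $r<t$ we apply (ii) to $C$ and $B_\ell$, and if $r>t$ we apply (i) to form $C\circ B^j$. In both cases we obtain a $B_\ell^j\in\cC_t$ that contains $\ell$ and vanishes at $j$.

As $E$ is realized, $E\subset A$ for some $A\in\cC_s$ with $s<t$. Apply (ii) to $A$ and $B_\ell$, and then successively to the result and $B_\ell^j$ for each $j\notin\supp E$. This yields $E_\ell\in\cC_t$ with $\ell\in E_\ell\subset E$. The composition of the $E_\ell$ over $\ell\in E$ is $E$, and it lies in $\cC_t$ by (i). If $E=\emptyset$, we instead start from any member of $\cC_t$ and apply (ii) with each $B^j$.
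\end{proof}

\subsection{Sufficient Conditions}

For isotonic regression one shows that optimal levels are nested by passing to their union and their intersection. This fails here, since a set of hard classifiers need not be closed under either operation. We compare two optimal patterns with four others instead.

\begin{lemma}\label{lem:sufficient}
If $K$ is sign-isotonic, then for every $d\in\cD$ there is a $u\in K$ that minimizes $L_w(d,\cdot)$ over $K$ for all symmetric losses.
\end{lemma}
\begin{proof}
Assume first that the numbers $\sum_ip_iz_iA_i$ are distinct for distinct patterns $A$. Then $R_t$ has a unique minimizer $A_t$ over $\cA_t$ for all but finitely many $t$. Take two such levels $s<t$ and write $A=A_s$ and $B=A_t$. We show that $B\subset A$.

\emph{Both $A\circ B$ and $B\circ A$ lie in $\cA_s$.} A left term that is active in one of these compositions at level $s$ is active in $A$ at level $s$ or in $B$ at level $t$. The right term of any valid comparison that starts with it is then active in the same pattern, and hence in the composition at level $s$. To see that the compositions are realized, write one of them as $E\circ E'$ and suppose that it contains a minimal unrealized pattern $F$. Since $E'$ is realized, $F$ contains a literal of $E$. By (S3) we get $\supp F\subset\supp E$. So $F\subset E$, although $E$ is realized.

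\emph{Two patterns in $\cA_t$.} Let $\Gamma$ consist of the literals of $A\cap B$ and the constants in $(t,1)$. Put
$$Z=\{j: \alpha\le|u_j|\text{ is valid for some }\alpha\in\Gamma\}.$$
All terms in $\Gamma$ are active in $A$ at level $s$ and in $B$ at level $t$, so
$$\supp(A\cap B)\subset Z\subset\supp A\cap\supp B .$$
Let $E$ be $A$ or $B$, and let $E|_Z$ equal $E$ on $Z$ and zero elsewhere. We claim that $E|_Z\in\cA_t$. It is realized because $E$ is. If $\alpha\in\Gamma$ and $\alpha\le\beta$ is valid, then $\beta$ is active in $E|_Z$ at level $t$. For a constant $\beta$ this follows from $B\in\cA_t$, and otherwise from the definition of $Z$. This covers all comparisons with an active constant on the left. Now let $\ell\in E|_Z$ be a literal on the coordinate $j$, and let $\ell\le\beta$ be valid. Choose $\alpha\in\Gamma$ such that $\alpha\le|u_j|$ is valid. Both $\alpha$ and $\ell$ are positive at a point that realizes $E$. By (S2) the comparison $\alpha\le\beta$ is valid, so $\beta$ is active. This proves the claim.

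\emph{Comparing the risks.} Adding up coordinate by coordinate gives
\begin{multline*}
2R_s(A)+2R_t(B)-R_s(A\circ B)-R_s(B\circ A)-R_t(A|_Z)-R_t(B|_Z)\\
=2(t-s)\sum_{i:\,A_i=0\neq B_i}p_i+2t\sum_{i\notin Z:\,A_iB_i=-1}p_i\ \ge\ 0 .
\end{multline*}
As $A$ and $B$ are optimal, all four new patterns are optimal at their levels. Uniqueness gives $B\circ A=A$, that is, $B\subset A$.

Fix $v^0\in K$ and put $\rho=\max(\|z\|_\infty,\|v^0\|_\infty)$. For $t>\rho$ the empty pattern lies in $\cA_t$ and is optimal. So the $A_t$ have a stack $u\in[-\rho,\rho]^S$. It satisfies every valid comparison, as a violation would show up on an interval of levels. Also $\sign u=A_t$ for small $t$. Hence $u\in K$ by (S1). Since $\cC_t\subset\cA_t$, Equation \eqref{eq:layer} shows that $u$ minimizes every $L_w(d,\cdot)$ over $K$.

An arbitrary $d$ is a limit of weighted samples that satisfy our initial assumption. Their minimizers stay in a compact subcube, and any limit point lies in $K$ and minimizes every $L_w(d,\cdot)$.
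\end{proof}

\begin{theorem}\label{thm:classes}
The squared and the logistic loss agree on a non-empty class $K\subset(-1,1)^S$ if and only if $K$ is sign-isotonic. In that case, for every $d\in\cD$, all symmetric losses have the same set of minimizers over $K$.
\end{theorem}
\begin{proof}
The equivalence follows from Lemmas \ref{lem:necessary} and \ref{lem:sufficient}. Let $u$ minimize one symmetric loss at $d$, and let $e$ be a weighted sample with mean labels $u$. For $\epsilon>0$ the point $u$ is the only minimizer of this loss at $d+\epsilon e$. By Lemma \ref{lem:sufficient} it minimizes all symmetric losses there. Now let $\epsilon\to0$.
\end{proof}

\paragraph{Example: Hard Classifiers} Let $H\subset\{-1,1\}^S$ be any non-empty set and let $0<a\le b<1$. Consider $K=\{ch: h\in H,\ c\in[a,b]\}$. All comparisons $\pm u_i\le|u_j|$ are valid, and (S1)--(S3) follow directly. Already $K=\{-c,c\}$ on a single input shows that symmetry cannot be dropped from Theorem \ref{thm:classes}. For a weight $w$ that is not even, the minimizer switches at $z=\int_{-c}^ctw\big/\int_{-c}^cw$, which need not be zero.

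\paragraph{Example: A Hybrid Class} Consider
$$K=\{u\in(-1,1)^3: u_1\le u_2,\ |u_3|\le|u_1|,\ |u_3|\le|u_2|\}.$$
The only minimal unrealized pattern is $\{u_1,-u_2\}$. The non-trivial valid comparisons are $u_1\le|u_2|$, $-u_2\le|u_1|$, $\pm u_3\le|u_1|$ and $\pm u_3\le|u_2|$. So this non-convex class is sign-isotonic. If we delete the last constraint, then $u_3\le|u_1|$ and $u_1\le|u_2|$ stay valid, while $u_3\le|u_2|$ fails at $(-\frac12,0,\frac12)$. Property (S2) is lost, and the two losses disagree on some data.

\section{Convex Classes and Convex Penalties}\label{sec:convex}

Under convexity the conditions become simpler. Put $A\sqcup B=\sign(A+B)$. For $s<t$ we have
\begin{equation}\label{eq:bisub}
R_s(A)+R_t(B)-R_s(A\sqcup B)-R_t(A\cap B)=(t-s)\sum_{i:\,A_i=0\ne B_i}p_i+(t+s)\sum_{i:\,A_iB_i=-1}p_i ,
\end{equation}
which is positive unless $B\subset A$.

\subsection{Convex Sets of Scores}

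\begin{corollary}\label{cor:convex}
Let $\cF\subset\R^S$ be a non-empty convex set of logistic scores and let $K=\{\tanh(f/2):f\in\cF\}$. The two losses agree on $K$ if and only if $\cF$ is the solution set of finitely many inequalities of the forms $\pm f_i\le\pm f_j$ and $\pm f_i\le c$, with independent signs and $c\in\R$.
\end{corollary}
\begin{proof}
Assume agreement. Among the valid comparisons of a given term with a constant only the tightest one matters, and the link is odd and increasing. By (S1), $\cF$ is therefore a closed union of faces of a finite arrangement of hyperplanes $f_i=\pm f_j$ and $f_i=c$. Being convex, it is a polyhedron whose affine hull and facets are cut out by hyperplanes of this arrangement. This gives the stated form.

Conversely, if $\cF$ has this form, then $K$ is defined by inequalities of the same form. Let $\cB_t$ be the set of patterns that satisfy them with each constant $c$ replaced by $[c]_t$. The map $[\cdot]_t$ is odd and non-decreasing, and $u=\int_0^1[u]_t\,dt$. So $u\in K$ if and only if $[u]_t\in\cB_t$ for almost all $t$. The operations $\sqcup$ and $\cap$ act coordinate-wise and are odd and non-decreasing. For $s<t$ they send $([c]_s,[c]_t)$ to $[c]_s$ and $[c]_t$ respectively. Thus $A\in\cB_s$ and $B\in\cB_t$ imply $A\sqcup B\in\cB_s$ and $A\cap B\in\cB_t$. By \eqref{eq:bisub}, minimizers of $R_t$ over $\cB_t$ are nested. They are empty for $t$ near $1$, and by \eqref{eq:layer} their stack minimizes all symmetric losses over $K$.
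\end{proof}

\paragraph{Example: Linear Models} A linear space of this form is defined by equations $f_i=\pm f_j$ and $f_i=0$. The affine functions on a set of distinct points satisfy no non-trivial equation of this kind. So for a linear model with a bias term, the two losses agree only when the points are affinely independent and the model can fit everything.

\subsection{Convex Penalties}

A \emph{chamber} is a connected component of the set of vectors in $\R^S$ whose entries have distinct non-zero absolute values. It is specified by the signs of the entries and the order of their absolute values. We say that a penalty $\Omega$ \emph{transfers} if some map $\hat u:\cD\to(-1,1)^S$ minimizes the squared loss with penalty $\Omega$ and is also a regularized minimizer for the logistic loss. The logistic penalty may be anything.

\begin{corollary}\label{cor:penalty}
Let $\Omega$ be finite and convex on $(-1,1)^S$.
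\begin{enumerate}
\item[(i)] If $\Omega$ is $C^2$ and transfers, then it is of the form $\sum_i\omega_i(u_i)$.
\item[(ii)] If $\Omega$ is a seminorm, then it transfers if and only if it is linear on every chamber. The logistic penalty can then be taken to be $\Omega(f)/2$, where $f$ is the vector of scores.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume that $\Omega$ transfers. Let $u$ be any point of the cube and let $\xi$ be a subgradient of $\Omega$ at $u$. For large weights $p_i$ and $z_i=u_i+\xi_i/p_i$, the point $u$ is the unique penalized least squares solution. So \eqref{eq:coarea} holds on the whole cube, with $w=1$.

Let $u$ lie in a chamber. Choose a box around $u$ in which the ranges of the absolute values of the coordinates are disjoint and avoid $0$. On this box each level $[v]_t$ depends on at most one coordinate of $v$. By \eqref{eq:coarea}, $\Omega(v)=\sum_i\omega_i(v_i)$ on the box, with convex functions $\omega_i$. If $\Omega$ is $C^2$, its mixed second derivatives thus vanish on a dense set and hence everywhere, which proves (i). If $\Omega$ is a seminorm, its one-sided partial derivatives do not change under positive scaling. So the right derivatives satisfy $\omega_i'(\lambda u_i)=\omega_i'(u_i)$ for $\lambda$ near $1$, and $\Omega$ is affine near $u$. By connectedness and homogeneity it is linear on the chamber.

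Conversely, let the seminorm $\Omega$ be linear on every chamber, and thus on its closure. The patterns $A\cap B\subset A\sqcup B$ lie in a common closed chamber and sum to $A+B$. Therefore
$$\Omega(A\sqcup B)+\Omega(A\cap B)=\Omega(A+B)\le\Omega(A)+\Omega(B).$$
Together with \eqref{eq:bisub} this shows that minimizers of $R_t+\Omega$ over all patterns are nested. They are empty for $t>\|z\|_\infty$. For every $w$ their stack minimizes
$$L_w(d,v)+\int_0^1\Omega([v]_t)\,w(t)\,dt=L_w(d,v)+\Omega\Big(\int_0^1[v]_t\,w(t)\,dt\Big),$$
where we used that all levels of $v$ lie in one closed chamber. The last integral is $v$ for the squared loss and $f/2$ for the logistic loss.
\end{proof}

\paragraph{Example: Common Penalties} The $\ell_1$-norm, the $\ell_\infty$-norm, sorted $\ell_1$-norms and the total variation on a graph are linear on chambers, so they transfer. The Euclidean norm of two or more predictions and the second difference $|u_1-2u_2+u_3|$ are not. By (i), no positive semidefinite quadratic form with a non-zero off-diagonal entry transfers. For instance, least squares with the Laplacian penalty of a graph with at least one edge cannot be reproduced by logistic regression with any penalty at all.

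\section{Discussion and Conclusion}\label{sec:discussion}

We asked when the choice between the squared and the logistic loss has no effect on a class probability estimate. By Theorem \ref{thm:reg} this happens exactly when the estimator solves a separate classification problem with a reject option at every confidence level. For hypothesis classes, Theorem \ref{thm:classes} turns this into the three conditions of Definition \ref{def:si}. This complements Theorem 1 of \citet{meyloog}: the loss is immaterial for every class if the model is well specified, and the choice among symmetric losses is immaterial for every distribution exactly if the class is sign-isotonic.

About the logistic loss we used only that its weight is strictly increasing on $[0,1)$ and not integrable. Both theorems therefore remain true with, for example, the exponential loss in its place.

Our necessary conditions rely on weighted samples in which every input carries both labels, as is the case for a noisy distribution or for data with repeated inputs. For compact sign-isotonic classes, agreement extends by continuity to all samples. We have not classified the classes on which the losses agree only for samples without repeated inputs. Our results also concern exact agreement. It remains open whether a class on which the two estimates are always close must be close to a sign-isotonic class.

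\end{document}
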